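\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Lt}{\tilde{\mathcal{L}}}
\newcommand{\ul}{\underline{\lambda}}
\newcommand{\ol}{\overline{\lambda}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bze}{\boldsymbol{\zeta}}
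\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}

\title{\bf On the Exact Gain Threshold of the PI Consensus Algorithm\\
under the Polyak--{\L}ojasiewicz Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the gains for which the proportional-integral (PI) consensus algorithm solves non-convex distributed optimization problems. The local costs are $L_f$-smooth, and only their sum is assumed to satisfy the Polyak--{\L}ojasiewicz inequality. With gradient gain $\alpha$, integral gain $\beta$ and algebraic connectivity $\ul$, we prove global exponential convergence whenever $\alpha L_f<\min\{1,\beta\}\ul$. The threshold is exact: on every ring, and on many other graphs, the algorithm fails on a quadratic problem once the inequality is violated. The rate is explicit, and it is optimal up to a constant factor when $\alpha$ is at most a fixed fraction of the threshold. The result allows arbitrary positive definite local pre-conditioners and non-isolated minimizers. If the local costs are $\ell_f$-weakly convex, then $L_f$ can be replaced by $\sqrt{L_f\ell_f}$ in the gain condition. For the Euler discretization, we find the exact threshold for all stepsizes when $\beta\le1/2$, and for a fixed fraction of the possible stepsizes when $\beta>1/2$.
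\end{abstract}

\section{Introduction}

A network of $m\ge2$ agents, linked by an undirected graph $\G$, seeks a common vector
\begin{equation}
\bx_*\in\arg\min_{\bx\in\R^d}f(\bx),\qquad f(\bx)=\sum_{i=1}^m f_i(\bx). \label{eq:opt}
\end{equation}
Agent $i$ knows only its local cost $f_i$, which may be non-convex, and exchanges information only with its neighbors $\N_i$. We call $f$ the \emph{aggregate cost} and $F(\bx_1,\ldots,\bx_m)=\sum_i f_i(\bx_i)$ the \emph{cumulative cost}. The PI consensus algorithm of Wang and Elia~\cite{wang} is
\[
\dot\bx_i=\sum_{j\in\N_i}(\bx_j-\bx_i)-\beta\sum_{j\in\N_i}(\bv_j-\bv_i)-\alpha\nabla f_i(\bx_i),\qquad
\dot\bv_i=\beta\sum_{j\in\N_i}(\bx_j-\bx_i),
\]
with gains $\alpha,\beta>0$. Unlike the related PI algorithm~\cite{kia}, it allows any initialization of the integral states.

Chakrabarti and Baranwal~\cite{cb} added local pre-conditioners to this algorithm. Their main theorem gives exponential convergence when $F$ is smooth and satisfies the restricted secant inequality (RSI), for $\alpha$ below an unspecified bound and $\beta$ in an unspecified interval. If there are several minimizers, $\nabla F$ must take the same value at all of them. Their proof uses a lemma from the analysis of the PI algorithm by Yi et al.~\cite{yi20}. In our normalization that lemma requires $\alpha L_f<\ul/(1+2L_f/\mu_R)$, where $L_f$ is the smoothness constant, $\ul$ is the algebraic connectivity and $\mu_R$ is the RSI constant of $f/m$. This range vanishes as the problem becomes ill-conditioned. Sufficient gain conditions for primal-dual dynamics with non-convex local costs have also been derived from dissipativity~\cite{li}.

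In discrete time, linear convergence under the weaker Polyak--{\L}ojasiewicz (PL) inequality is known for the PI algorithm, with parameters that do not depend on the PL constant~\cite{yi22}. Both~\cite{yi20} and~\cite{yi22} mention the PI consensus variant in remarks. PL guarantees are also available for gradient tracking~\cite{xin}, for a general primal-dual family~\cite{suda}, and for a quantized stochastic PI algorithm~\cite{sarkar}. These works give sufficient conditions and do not locate the point at which convergence is lost. Exact results exist in other settings. Worst-case rates of gradient tracking are computed in~\cite{tian} in terms of the condition number of the costs, and sharp gain bounds are given in~\cite{compl} for costs whose nonlinear parts are opposite on the two color classes of a graph. To our knowledge, the exact range of gains for general smooth non-convex local costs has not been determined.

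Our contributions are the following.
\begin{itemize}
\item Theorem~\ref{thm:ct} proves exponential convergence of the pre-conditioned PI consensus algorithm under the PL inequality, for every $\beta>0$ and every $\alpha<\min\{1,\beta\}\ul/L_f$, with an explicit rate. Nothing is assumed about $\nabla F$ on the solution set. Weak convexity enlarges the range, and all gains are admissible in the convex limit.
\item Theorem~\ref{thm:dt} gives explicit conditions on $(\alpha,\beta,h)$ for the Euler discretization with stepsize $h$. The case $\beta=1/2$ covers gradient tracking.
\item Theorem~\ref{thm:sharp} shows that the bound $\min\{1,\beta\}\ul/L_f$ and the discrete-time bounds on $\alpha$ are exact, including their constants and the boundary cases.
\end{itemize}

The proofs treat the algorithm as a linear system in feedback with a monotone gradient. In the language of absolute stability, they use a first-order Zames--Falb multiplier~\cite{zf} together with a Popov term of negative sign. Multiplier methods are established tools for optimization algorithms~\cite{lrp}, including distributed ones~\cite{svl}. The new ingredients are a choice of multiplier that loses nothing, and a Lyapunov function that realizes it without reference to any minimizer. This function combines the Toland dual~\cite{toland} of~\eqref{eq:opt} with a Fenchel--Young gap. It involves an auxiliary averaged variable, as do the potentials of smoothed augmented Lagrangian methods~\cite{zl}, but here that variable appears only in the analysis.

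\section{Assumptions and Preliminaries}

{\bf Notation}: We write $\norm{\cdot}$ for the Euclidean norm, $L$ for the Laplacian of $\G$, and $\Lt=L\otimes I$. Agent $i$ holds a symmetric positive definite pre-conditioner $K_i\in\R^{d\times d}$, and $K$ is the block-diagonal matrix with these blocks. The smallest and largest non-zero eigenvalues of $K\Lt$ are $\ul$ and $\ol$. The convex conjugate of $U$ is $U^*$. The letter $C$ denotes a constant that may change from line to line.

\begin{definition}
A trajectory converges exponentially with rate $\rho>0$ if its distance to its limit is $O(e^{-\rho t})$. A sequence converges linearly with ratio $\varrho\in(0,1)$ if its distance to its limit is $O(\varrho^k)$.
\end{definition}

\begin{assumption}\label{as:graph}
The undirected graph $\G$ is connected.
\end{assumption}

\begin{assumption}\label{as:smooth}
Each $f_i$ is of class $C^1$. For some $L_f>0$ and $\ell_f\in[0,L_f]$, the functions $\frac{L_f}{2}\bx^\top K_i^{-1}\bx-f_i(\bx)$ and $f_i(\bx)+\frac{\ell_f}{2}\bx^\top K_i^{-1}\bx$ are convex for all $i$.
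\end{assumption}

\begin{assumption}\label{as:pl}
The value $f_*=\inf f$ is finite and, for some $\mu\in(0,L_f]$,
\[
\nabla f(\bx)^\top\Big(\sum_i K_i^{-1}\Big)^{-1}\nabla f(\bx)\ge2\mu\,(f(\bx)-f_*)\qquad\forall\bx\in\R^d .
\]
\end{assumption}

For $K=I$ and $\ell_f=L_f$, these assumptions say that each $\nabla f_i$ is $L_f$-Lipschitz and that $f/m$ satisfies the PL inequality with constant $\mu$. A different $K$ changes only the constants. The RSI for $F$ assumed in~\cite{cb} implies the RSI for $f$, by restriction to $\bx_1=\cdots=\bx_m$. For smooth $f$ the latter implies the PL inequality~\cite{karimi}. Thus our assumptions are weaker than those of~\cite{cb}.

We use the following facts from convex analysis~\cite{bc}.

\begin{lemma}\label{lem:cvx}
Let $U:\R^N\to\R$ be strongly convex and $C^1$, and let $\frac D2\norm{\cdot}^2-U$ be convex. Then $U^*$ is $C^1$ and $\frac1D$-strongly convex, $\nabla U^*=(\nabla U)^{-1}$, and
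\[
\frac{1}{2D}\norm{\nabla U(\bz)-\nabla U(\bz')}^2\le U(\bz)-U(\bz')-\nabla U(\bz')^\top(\bz-\bz')\le\frac D2\norm{\bz-\bz'}^2\qquad\forall\bz,\bz'.
\]
\end{lemma}

\section{Convergence of PI Consensus Algorithm}

With the agents' states stacked into $\bx,\bv\in\R^{md}$, the pre-conditioned algorithm of~\cite{cb} is
\begin{equation}
\dot\bx=-K\big(\Lt\bx-\beta\Lt\bv+\alpha\nabla F(\bx)\big),\qquad\dot\bv=-\beta K\Lt\bx. \label{eq:ct}
\end{equation}
The right-hand side is globally Lipschitz. At an equilibrium all $\bx_i$ equal one stationary point of $f$, which is a minimizer by Assumption~\ref{as:pl}.

\begin{theorem}\label{thm:ct}
Let Assumptions~\ref{as:graph}--\ref{as:pl} hold, and let $\alpha,\beta>0$ satisfy
\begin{equation}
\alpha\sqrt{L_f\ell_f}<\beta\ul,\qquad\alpha\min\big\{\sqrt{L_f\ell_f},\,2\ell_f\big\}<\ul. \label{eq:gain}
\end{equation}
Then there is $\rho>0$ such that every solution of~\eqref{eq:ct} converges exponentially with rate $\rho$, and all $\bx_i$ tend to the same minimizer of $f$. In particular, this holds for every $\beta>0$ and every
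\begin{equation}
\alpha<\alpha_*:=\frac{\min\{1,\beta\}\,\ul}{L_f},\qquad\text{with}\qquad
\rho=\frac1{200}\Big(1-\frac{\alpha}{\alpha_*}\Big)\min\{\alpha\mu,\beta^2\ul\}. \label{eq:rate}
\end{equation}
\end{theorem}

\begin{proof}
We construct a Lyapunov function, reduce convergence to a scalar inequality, and then check that this inequality is feasible.

\emph{Step 1: change of variables.} Define
\[
\bz=K^{-1/2}\bx,\quad\by=-\beta K^{1/2}\Lt\bv,\quad P=K^{1/2}\Lt K^{1/2},\quad\Phi(\bz)=\alpha\big(F(K^{1/2}\bz)-f_*\big),\quad\nu=\alpha\mu .
\]
The matrix $P$ has the same spectrum as $K\Lt$. Let $\Pi$ be the orthogonal projection onto $\ker P$, so that $\Pi\by=0$. This kernel is the range of $S=K^{-1/2}(\mathbf 1\otimes I)$, and $S^\top S=\sum_iK_i^{-1}$. Hence Assumption~\ref{as:pl} reads
\begin{equation}
\norm{\Pi\nabla\Phi(\bz)}^2\ge2\nu\Phi(\bz)\ge0\qquad\forall\bz\in\ker P. \label{eq:pl}
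\end{equation}
Take $a>\alpha L_f$ and $b>\alpha\ell_f$ with $a\ge b$, to be specified later. The function $U(\bz)=\frac a2\norm{\bz}^2-\Phi(\bz)$ satisfies the hypotheses of Lemma~\ref{lem:cvx} with $D=a+b$, and~\eqref{eq:ct} gives
\begin{equation}
\dot\bz=-(P+aI)\bz-\by+\nabla U(\bz),\qquad\dot\by=\beta^2P^2\bz. \label{eq:z}
\end{equation}

\emph{Step 2: the Lyapunov function.} Let $\kappa,c>0$ and $B\ge0$ satisfy $\kappa+Bc=D$. For $\bz,\bw\in\R^{md}$, define
\begin{gather*}
E(\bz,\bw)=U(\bz)+U^*(\bw)-\bz^\top\bw,\qquad\Theta(\bw)=U^*(\bw)-\frac{\norm{\Pi\bw}^2}{2a},\\
V(\bz,\bw)=\kappa\Theta(\bw)+Bc\,E(\bz,\bw),\qquad\bn=\nabla U(\bz)-\bw,\qquad\bze=\bz-\Pi\bw/a .
\end{gather*}
We claim that
\begin{equation}
E\ge\frac{\norm{\bn}^2}{2D},\qquad\Theta\ge0,\qquad0\le V\le\Big(1+\frac\kappa\nu\Big)\big(2DE+D^2\norm{\bze}^2\big). \label{eq:V}
\end{equation}
With $\bz'=\nabla U^*(\bw)$, the gap $E$ is the middle expression in Lemma~\ref{lem:cvx}. This proves the first inequality. Next, $\hat\bz=\Pi\bw/a\in\ker P$ satisfies
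\[
\Theta(\bw)=\Phi(\hat\bz)+E(\hat\bz,\bw),\qquad\Pi\nabla\Phi(\hat\bz)=\Pi\big(\bw-\nabla U(\hat\bz)\big).
\]
By~\eqref{eq:pl} and the first inequality at $(\hat\bz,\bw)$, we get $0\le\Theta(\bw)\le(1+D/\nu)E(\hat\bz,\bw)$. Lemma~\ref{lem:cvx} also gives
\[
E(\hat\bz,\bw)\le E(\bz,\bw)-\bn^\top\bze+\tfrac D2\norm{\bze}^2\le2E(\bz,\bw)+D\norm{\bze}^2 .
\]
Since $\kappa+Bc=D$, the claim follows.

Now let $\bw$ solve $\dot\bw=c\,\bn$ with $\bw(0)=\nabla U(\bz(0))$. Differentiation gives
\[
\dot V/c=-\Gamma+\bn^\top(\kappa\bze+B\dot\bz),\qquad\Gamma:=D\,\bn^\top(\bz-\bz').
\]
The quantity $\Gamma/D$ is the sum of the middle expressions in Lemma~\ref{lem:cvx} for $(\bz,\bz')$ and for $(\bz',\bz)$. So $\Gamma\ge\max\{\norm{\bn}^2,DE\}$. Put $\sigma=2\rho(1+\kappa/\nu)/c$. If $\sigma\le1/2$, then~\eqref{eq:V} yields
\begin{equation}
(\dot V+2\rho V)/c\le-\bn^\top(\bn-\kappa\bze-B\dot\bz)+\sigma\big(2\norm{\bn}^2+D^2\norm{\bze}^2\big). \label{eq:diss}
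\end{equation}

\emph{Step 3: a frequency condition.} The signals in~\eqref{eq:diss} are outputs of a linear system with input $\bn$. On an eigenspace of $P$ with eigenvalue $p>0$, with $q=\beta^2p^2$, we have $\bze=\bz$ and
\begin{equation}
\dot\bz=-(p+a)\bz-(\by-\bw)+\bn,\qquad\tfrac{d}{dt}(\by-\bw)=q\bz-c\,\bn. \label{eq:lin1}
\end{equation}
The characteristic polynomial is $\chi_p(s)=s^2+(p+a)s+q$. On $\ker P$,
\begin{equation}
\dot\bze=-a\bze+(1-c/a)\bn,\qquad\dot\bz=-a\bze+\bn. \label{eq:lin0}
\end{equation}
Let $A=\kappa c$. The transfer functions $\cZ_p$ from $\bn$ to $\bze$, and $\cH_p$ from $\bn$ to $\bn-\kappa\bze-B\dot\bz$, are
\begin{align*}
\cZ_p(s)&=\frac{s+c}{\chi_p(s)},&\cH_p(s)&=\frac{(1-B)s^2+(p-b)s+q-A}{\chi_p(s)}\qquad(p>0),\\
\cZ_0(s)&=\frac{1-c/a}{s+a},&\cH_0(s)&=\frac{(1-B)s+(A-ab)/a}{s+a}.
\end{align*}
Suppose that $\sigma\le1/2$, that $-a$ and the roots of each $\chi_p$, $p>0$, have real parts below $-\rho$, and that for some $\epsilon_0>0$
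\begin{equation}
\Re\cH_p(\ii\omega-\rho)-\sigma\big(2+D^2|\cZ_p(\ii\omega-\rho)|^2\big)\ge\epsilon_0 \label{eq:fdi}
\end{equation}
for all $\omega\in\R$ and all eigenvalues $p\ge0$ of $P$.

Multiply~\eqref{eq:diss} by $e^{2\rho t}$ and integrate over $[0,T]$. Let $\tilde\bn(t)=e^{\rho t}\bn(t)$ on $[0,T]$ and $\tilde\bn=0$ elsewhere. On $[0,T]$, each weighted output is the sum of a free response, which is a fixed function in $L^2(0,\infty)$, and the response of the shifted transfer function to $\tilde\bn$. The terms that contain a free response contribute at most $C(1+\norm{\tilde\bn}_{L^2})$, with $C$ independent of $T$. Extending the integral of the other terms to $[0,\infty)$ can only increase it. Parseval's identity and~\eqref{eq:fdi} therefore give
\[
0\le e^{2\rho T}V(T)/c\le V(0)/c-\epsilon_0\norm{\tilde\bn}_{L^2}^2+C(1+\norm{\tilde\bn}_{L^2}).
\]
So $e^{\rho t}\bn$ is square integrable on $[0,\infty)$. By~\eqref{eq:lin1}--\eqref{eq:lin0}, so are $e^{\rho t}\bze$ and $e^{\rho t}\dot\bz$. Since $\dot\bx=K^{1/2}\dot\bz$ and $\dot\bv=-\beta K^{1/2}P\bze$, the Cauchy--Schwarz inequality gives $\int_t^\infty(\norm{\dot\bx}+\norm{\dot\bv})=O(e^{-\rho t})$. Hence $(\bx,\bv)$ converges with rate $\rho$, and its limit is an equilibrium.

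\emph{Step 4: feasibility.} For $p>0$ and $\Omega=\omega^2$,
\[
|\chi_p(\ii\omega)|^2\Re\cH_p(\ii\omega)=G_p(\Omega):=(p-b)(p+a)\Omega+(\Omega-q)(\Omega-q+A-B\Omega).
\]
Also $\Re\cH_0(\ii\omega)=((1-B)\Omega+A-ab)/(\Omega+a^2)$, and $\cH_p(\infty)=1-B$. All the systems are stable. By continuity, the conditions of Step~3 hold for small $\rho>0$ if $B<1$, $A>ab$ and $G_p>0$ on $[0,\infty)$ for each non-zero eigenvalue $p$. Let $r=\beta\ul$ and $\Lambda=\min\{1,\beta\}\ul$. By~\eqref{eq:gain}, one of the next two cases holds when $(a,b)$ is close enough to $(\alpha L_f,\alpha\ell_f)$.

\noindent{\bf Case-I}: $g:=\sqrt{ab}<\Lambda$. Choose $\kappa=b$, $B=g/r<1$ and $c=ar/g$. Then $A=gr>ab$, and $a\ge b$ gives
\[
G_p(\Omega)\ge J(g):=(p^2-g^2)\Omega+(\Omega-q)^2-\frac gr(\Omega-q)(\Omega-r^2).
\]
Put $\gamma=\Lambda/r=\min\{1,1/\beta\}$, $t=\Omega-q$ and $Y=q-r^2\in[0,q]$. Since $p^2\ge\gamma^2q$,
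\[
J(\Lambda)\ge\gamma^2Y\Omega+(1-\gamma)t^2-\gamma Yt .
\]
This is nonnegative if $t\le0$. If $t>0$, then $\Omega\ge Y+t$, so it is at least $\gamma^2Y^2-\gamma(1-\gamma)Yt+(1-\gamma)t^2\ge0$. Now $J$ is quadratic in $g$ with leading coefficient $-\Omega$. With $\epsilon'=1-g/\Lambda$, we obtain
\begin{equation}
J(g)=\epsilon'J(0)+(1-\epsilon')J(\Lambda)+\epsilon'g\Lambda\Omega\ge\epsilon'\big[(p^2+g^2)\Omega+(\Omega-q)^2\big]>0. \label{eq:margin}
\end{equation}

\noindent{\bf Case-II}: $ab<r^2$ and $2b<\ul$. Choose $B=0$, $\kappa=D$, and $c$ such that $ab<A<\min\{r^2,b(a+2b)\}$. Then $G_p(0)=q(q-A)>0$. The product $(\Omega-q)(\Omega-q+A)$ is negative only for $q-A<\Omega<q$, and there it is at least $-A\Omega$. Since $(p-b)(p+a)\ge b(a+2b)>A$, we get $G_p>0$.

\emph{Step 5: the explicit rate.} Let $\epsilon=1-\alpha/\alpha_*>0$ and take $\rho$ from~\eqref{eq:rate}. Use Case-I with $a=b$ chosen so that $\epsilon'=0.99\epsilon$. Then $\kappa=a$, $c=r$ and $\nu\le a<\Lambda\le c$. So $\rho\le a/200$ and $\sigma\le\epsilon a/(50c)\le\epsilon/50$.

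Let $p>0$. We have $1-\cH_p=\frac ac(s+c)^2/\chi_p$ and $a/c\le\gamma$. On the imaginary axis,
\[
\gamma^2|s+c|^4\le\gamma^2(\Omega+q)^2\le(\Omega-q)^2+4p^2\Omega\le4|\chi_p|^2 .
\]
Together with~\eqref{eq:margin}, this shows that on that axis
\[
\Re\cH_p\ge\epsilon'/2,\qquad|1-\cH_p|\le2,\qquad D|\cZ_p|\le4 .
\]
The roots of $\chi_p$ have real parts at most $-\min\{(p+a)/2,\,q/(p+a)\}$. So these roots and $-c$ have real parts at most $-\frac12\min\{1,\beta^2\}\ul\le-100\rho/\epsilon$. Replacing $\ii\omega$ by $\ii\omega-\rho$ thus changes each linear factor by a relative amount at most $\epsilon/100$. The relative changes of $1-\cH_p$ and $\cZ_p$ are then at most $(1-\epsilon/100)^{-4}-1\le\epsilon/24$. As $2+16(25/24)^2<20$, the left side of~\eqref{eq:fdi} is at least $(0.495-\frac1{12}-\frac{20}{50})\epsilon>0$.

For $p=0$, put $\theta=1-a/c\ge\epsilon'$. Then $\cH_0=\theta+\theta^2c/(s+a)$ and $D\cZ_0=-2\theta c/(s+a)$. The left side of~\eqref{eq:fdi} equals
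\[
\theta-2\sigma+\theta^2c\,\frac{a-\rho-4\sigma c}{\omega^2+(a-\rho)^2}\ge\theta-2\sigma>0 .
\]
All conditions of Step~3 hold, and the proof is complete.
\end{proof}

The numerical study in~\cite{cb} treats the smallest non-zero eigenvalue of a multiple of $K\Lt$ as an effective connectivity. Theorem~\ref{thm:ct} supports this view, provided that the curvature of $f_i$ is measured in the metric $K_i^{-1}$.

We turn to the explicit Euler discretization with stepsize $h>0$. Writing $\delta\bx_k=\bx_{k+1}-\bx_k$, where the subscript $k$ counts iterations, it is
\begin{equation}
\delta\bx_k=-hK\big(\Lt\bx_k-\beta\Lt\bv_k+\alpha\nabla F(\bx_k)\big),\qquad\delta\bv_k=-h\beta K\Lt\bx_k. \label{eq:dt}
\end{equation}

\begin{theorem}\label{thm:dt}
Let Assumptions~\ref{as:graph}--\ref{as:pl} hold, and let $\alpha,\beta,h>0$ satisfy one of the following.
\begin{enumerate}
\item[(i)] $\beta\le1/2$, and every non-zero eigenvalue $\lambda$ of $K\Lt$ satisfies
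\[
\alpha\sqrt{L_f\ell_f}<\beta\lambda,\qquad h\beta^2\lambda<1,\qquad h\alpha L_f<2-h\lambda+\tfrac12h^2\beta^2\lambda^2 .
\]
\item[(ii)] $\beta>1/2$, $h\beta^2\ol\le1/20$, and $\alpha L_f<\min\{\beta,\,1-h\beta^2\ul\}\,\ul$.
\end{enumerate}
Then every solution of~\eqref{eq:dt} converges linearly, and all agents tend to the same minimizer of $f$. The ratio is at most $\sqrt{1-\mu/C}$, where $C$ depends only on $\alpha,\beta,h,L_f,\ell_f$ and the spectrum of $K\Lt$.
\end{theorem}

In particular, every $\alpha<\alpha_*$ remains admissible for small $h$.

\begin{proof}
Multiply $P$, $\by$, $\Phi$ and $\nu$ of the preceding proof by $h$, and take $a>h\alpha L_f$ and $b>h\alpha\ell_f$ with $a\ge b$. Keep the definitions of $U,D,E,\Theta,V,\bn,\bze,q$ and $\chi_p$. Require $c\in(0,1)$, and let $\delta\bw_k=c\,\bn_k$ with $\bw_0=\nabla U(\bz_0)$. Then~\eqref{eq:V} holds, and so do~\eqref{eq:z}, \eqref{eq:lin1} and~\eqref{eq:lin0} with $\delta$ in place of $d/dt$. In both cases below we will have
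\begin{equation}
0<q<p,\qquad a<2-p+q/2 \label{eq:jury}
\end{equation}
for every non-zero eigenvalue $p$ of $P$. In particular $a<2$. By the Jury test, the linear systems are stable.

\emph{Step 1: dissipation.} The function $E(\bz_k,\cdot)$ is $\frac1D$-strongly convex and vanishes at $\nabla U(\bz_k)$. Since $\bw_{k+1}=(1-c)\bw_k+c\nabla U(\bz_k)$,
\[
E(\bz_k,\bw_{k+1})\le(1-c)E(\bz_k,\bw_k)-\frac{c(1-c)}{2D}\norm{\bn_k}^2\le E(\bz_k,\bw_k)-\frac{c(2-c)}{2D}\norm{\bn_k}^2 .
\]
As $V=DE+\kappa(\bz^\top\bw-U(\bz)-\norm{\Pi\bw}^2/(2a))$, it follows that
\begin{equation}
\frac{V(\bz_k,\bw_{k+1})-V(\bz_k,\bw_k)}{c}\le-\Big(1-\frac c2\Big)\norm{\bn_k}^2+\kappa\bn_k^\top\bze_k-\frac{\kappa c}{2a}\norm{\Pi\bn_k}^2. \label{eq:d1}
\end{equation}
Also $\nabla U(\bz_{k+1})-\nabla U(\bz_k)=\bn_{k+1}-(1-c)\bn_k$, so Lemma~\ref{lem:cvx} gives
\begin{equation}
\frac{V(\bz_{k+1},\bw_{k+1})-V(\bz_k,\bw_{k+1})}{c}\le B\,\bn_{k+1}^\top\delta\bz_k-\frac{B}{2D}\norm{\bn_{k+1}-(1-c)\bn_k}^2. \label{eq:d2}
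\end{equation}
Fix $T$. Let $\tilde\bn_k=\bn_k$ for $0\le k\le T$ and $\tilde\bn_k=0$ otherwise. Sum~\eqref{eq:d1} over $k\le T$ and~\eqref{eq:d2} over $k<T$. Then add the inequality
\[
-V(\bz_T,\bw_{T+1})/c\le-\frac B{2D}\norm{(1-c)\bn_T}^2,
\]
which follows from~\eqref{eq:V}. The result bounds $-V(\bz_0,\bw_0)/c$ by the sum over $k\ge0$ of the right sides of~\eqref{eq:d1} and~\eqref{eq:d2}, with $\tilde\bn$ in place of $\bn$. Since $\bn_0=0$, the sum may be extended to all integers $k$.

\emph{Step 2: a frequency condition.} Split $\bze$ and $\delta\bz$ into free and forced responses as before. Put $s=e^{\ii\omega}-1$ and $\Omega=|s|^2\in[0,4]$. Then $s+\bar s=-\Omega$, $(1+\bar s)s=-\bar s$, and $\Re(1/s)=-1/2$ for $s\ne0$. By Parseval's identity, the forced part of the sum is a quadratic form in $\tilde\bn$ whose symbol on the eigenspace of $p$ is $-\cR_p$, where
\begin{equation}
\cR_p=1-\frac c2+\frac B{2D}|s+c|^2-\Re\frac{(\kappa-B\bar s)(s+c)}{\chi_p(s)}
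=1-\frac{\psi}{2D}-\Re\frac{Ds+\psi}{\chi_p(s)} \label{eq:R}
\end{equation}
and $\psi=\kappa c-B(1-c)\Omega<D$. This formula also holds for $p=q=0$, by continuous extension at $s=0$. Indeed, $\cZ_0=(s+c)/\chi_0-c/(as)$, and the contribution of the last term cancels the $\Pi$-term in~\eqref{eq:d1}.

Suppose that each $\cR_p$ is positive for all $\omega$, so that $\cR_p\ge\epsilon_0>0$. Let $R_k=\norm{\delta\bz_k}^2+\norm{(I-\Pi)\bz_k}^2$. Because $\bn_0=0$, the initial states of~\eqref{eq:lin1}--\eqref{eq:lin0} have norm at most $C\sqrt{R_0}$. Also $E(\bz_0,\bw_0)=0$, so~\eqref{eq:V} gives $V(\bz_0,\bw_0)\le CR_0/\mu$. Step~1 now yields
\[
\epsilon_0\norm{\tilde\bn}_{\ell^2}^2\le CR_0/\mu+C\sqrt{R_0}\,\norm{\tilde\bn}_{\ell^2}.
\]
Letting $T\to\infty$ and using the stability of the linear systems, we get $\sum_{k\ge0}R_k\le CR_0/\mu$, with $C$ as in the theorem. The same argument can be started at any iteration. Therefore
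\[
\sum_{j\ge k+1}R_j\le(1-\mu/C)\sum_{j\ge k}R_j .
\]
Since $\norm{\delta\bx_k}^2+\norm{\delta\bv_k}^2=O(R_k)$, the iterates converge to an equilibrium with the stated ratio.

\emph{Step 3: feasibility.} Put $\hat p=p-q$ and $t=\Omega-q$. We have $\chi_p/s=\hat p+a-t/2+\ii\,t\sin\omega/\Omega$ and $\sin^2\omega=\Omega(1-\Omega/4)$. Hence
\begin{gather*}
|\chi_p|^2=\Omega(\hat p+a)(\hat p+a-t)+t^2,\\
\Re(s\bar\chi_p)=\Omega(\hat p+a-t/2),\qquad\Re\chi_p=-\tfrac\Omega2(\hat p+a-t)-t .
\end{gather*}
Substitution in~\eqref{eq:R} gives $|\chi_p|^2\cR_p=(1-\frac\psi{2D})N_p$, where
\[
N_p(\Omega)=\Omega(\hat p-b)(\hat p+a-t)+t(t+\Delta),\qquad\Delta=\frac{\psi-D\Omega/2}{1-\psi/(2D)} .
\]
Since $|\chi_0|^2=\Omega|s+a|^2$, it remains to choose the parameters so that, on $[0,4]$,
\begin{equation}
(1+b)\Omega+\Delta-ab>0\qquad\text{and}\qquad N_p>0\ \text{ for each non-zero eigenvalue }p. \label{eq:goal}
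\end{equation}

\noindent{\bf Case-I}: condition (i). Choose $(a,b)$ so close to $(h\alpha L_f,h\alpha\ell_f)$ that~\eqref{eq:jury} holds and $ab<q$. Take $B=0$ and $\kappa=D$. Then $\Delta=A'-(A'/4+D/2)\Omega$, where $A'=Dc/(1-c/2)$ can be any number in $(0,2D)$. This interval contains $ab$. The first expression in~\eqref{eq:goal} equals
\[
(1-a/2)(1+b/2)\Omega+(A'-ab)(1-\Omega/4),
\]
which is positive when $A'>ab$. By continuity, it suffices to prove $N_p>0$ at $A'=ab$. Here $N_p$ is quadratic in $\Omega$, so it is positive on $[0,4]$ if its three Bernstein coefficients are positive. They are
\begin{align*}
N_p(0)&=q(q-ab)>0,\\
N_p(4)&=(4-2p+q-2a)(4-2p+q+2b)>0,\\
N_p(0)+2N_p'(0)&=\hat p^2+(p^2-4q)+(a-b)(2p-q)-qab/2 .
\end{align*}
From $\beta\le1/2$ we have $p\ge2\sqrt q$, and~\eqref{eq:jury} gives $q<4$. Thus $\hat p\ge\sqrt q(2-\sqrt q)>0$ and $a<(2-\sqrt q)^2/2$. As $b<2$, we get $qab/2<qa<\hat p^2/2$. So the third coefficient is positive too.

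\noindent{\bf Case-II}: condition (ii). Let $p_1,q_1,\hat p_1$ correspond to $p=h\ul$, and put $\Lambda=\min\{\sqrt{q_1},\hat p_1\}$. Choose $a=b\in(h\alpha L_f,\Lambda)$. The hypotheses give
\[
\hat p\ge19q,\qquad p\le\tfrac15,\qquad\sqrt q\le\tfrac1{10},\qquad q_1\le\tfrac\Lambda{10},\qquad\hat p\ge\hat p_1\ge\Lambda .
\]
In particular~\eqref{eq:jury} holds. Let $\hat A=4\Lambda/(4+\Lambda)$ and $\hat B=\hat A/q_1-1>0$. The function $\hat A/c+\hat Bc/(1-c)$ tends to infinity as $c\to0$. It is at most $2$ at $c=\hat A$, because $\hat A\hat B\le1-\hat A$. Choose $c\in(0,\hat A]$ where it equals $2$, and set $\kappa=a\hat A/c$ and $B=a\hat B/(1-c)$. Then $\kappa+Bc=D$, $\psi=a(\hat A-\hat B\Omega)$, and
\[
\Delta=a\Lambda\,\frac{1-\Omega/q_1}{1+\tau\Omega},\qquad\tau=\frac{\Lambda}{4q_1}\Big(1-\frac{q_1}\Lambda-\frac{q_1}4\Big)>0 .
\]
The first inequality in~\eqref{eq:goal} follows from
\[
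\Delta\ge a\Lambda\big(1-(1/q_1+\tau)\Omega\big)\ge a\Lambda-(1+a/4)\Omega .
\]

For the second inequality, note that $\tau$ does not depend on $a=b$, so $N_p$ is concave in $a$. At $a=0$ it equals $|s^2+ps+q|^2$, which is positive by the Jury test. It therefore suffices to show $N_p\ge0$ at $a=\Lambda$. Put $\xi=\hat p-\Lambda\in[0,\frac15]$ and $\gamma=\Lambda^2/q_1\le1$. At $a=\Lambda$,
\[
N_p=N^\circ-\frac{\gamma\,t(t+q-q_1)}{1+\tau\Omega},\qquad N^\circ=\Omega\xi(\hat p+\Lambda-t)+t^2 .
\]
For $t\le0$ we have $N^\circ\ge t^2\ge t(t+q-q_1)$, so $N_p\ge0$. Let $t>0$. With $X=\hat p^2-\Lambda^2\ge19q\xi$,
\[
N^\circ=qX+(X-q\xi)t+(1-\xi)t^2\ge\tfrac45t^2 .
\]
Let $\theta=p/p_1\ge1$, so that $\gamma(q-q_1)=(\theta^2-1)\Lambda^2$. Then
\begin{equation}
(1+\tau\Omega)N_p\ge19q^2\xi+(\hat p^2-\theta^2\Lambda^2-q\xi)t-\xi t^2+\tfrac45\tau(q+t)t^2. \label{eq:cubic}
\end{equation}
We bound two of the coefficients, using the identity $\hat p=\theta\hat p_1-q(1-1/\theta)$.

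First, $\theta^2\Lambda^2-\hat p^2\le\frac{19}9q\xi$. This is clear unless $e:=\theta\Lambda-\hat p>0$. In that case $e\le q(1-1/\theta)$ and $q<\theta\Lambda/19$, so
\[
e\,\theta\Lambda\le q(\theta-1)\Lambda=q(e+\xi)\le e\,\theta\Lambda/19+q\xi .
\]
Hence $\theta^2\Lambda^2-\hat p^2\le2e\,\theta\Lambda\le\frac{19}9q\xi$.

Second, $\beta>1/2$ implies $\hat p_1\le2\Lambda$. So $\xi\le(2\theta-1)\Lambda\le\theta^2\Lambda$, and
\[
\tfrac45\tau q\ge\tfrac15\theta^2\Lambda\big(1-\tfrac1{10}-\tfrac1{400}\big)\ge\xi/6 .
\]
With $t=\eta q$, the right side of~\eqref{eq:cubic} is thus at least
\[
q^2\xi\big(19-\tfrac{28}9\eta-\tfrac56\eta^2+\tfrac16\eta^3\big).
\]
The minimum of this cubic over $\eta\ge0$ is $265/81$, attained at $\eta=14/3$. So $N_p\ge0$, and the proof is complete.
\end{proof}

The Wang--Elia algorithm is closely related to gradient tracking~\cite{bin}, which has a well-known primal-dual form~\cite{diging}. This gives the following consequence.

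\begin{corollary}\label{cor:gt}
Let Assumptions~\ref{as:smooth}--\ref{as:pl} hold with $K=I$. Let $W$ be symmetric with $W\mathbf 1=\mathbf 1$ and eigenvalues $1>\lambda_2\ge\cdots\ge\lambda_m>-1$, and put $\mathbf W=W\otimes I$. The iteration
\[
\bx_{k+1}=\mathbf W\bx_k-\eta\bg_k,\qquad\bg_{k+1}=\mathbf W\bg_k+\nabla F(\bx_{k+1})-\nabla F(\bx_k),\qquad\bg_0=\nabla F(\bx_0),
\]
converges linearly to consensus on a minimizer of $f$ for every $\eta>0$ such that
\[
\eta\sqrt{L_f\ell_f}<1-\lambda_2\qquad\text{and}\qquad\eta L_f<(1+\lambda_m)^2/2 .
\]
\end{corollary}

\begin{proof}
Put $P=2(I-\mathbf W)$ and $\by=\eta(\bg-\nabla F(\bx))-P\bx/2$. Then $\delta\bx=-P\bx-\by-\eta\nabla F(\bx)$, $\delta\by=P^2\bx/4$ and $\Pi\by=0$. The proof of Theorem~\ref{thm:dt}(i) applies with $\beta=1/2$ and $h\alpha=\eta$. For $p=2(1-\lambda_j)$ we have $\sqrt q=1-\lambda_j$, $q<p$ and $2-p+q/2=(1+\lambda_j)^2/2$.
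\end{proof}

\section{Sharpness Results}

We now test the gain conditions on quadratic costs, with $K=I$. We say that an algorithm \emph{fails} if, for some $d$ and $\mu$, there are quadratic costs satisfying Assumptions~\ref{as:smooth}--\ref{as:pl} with the given $L_f,\ell_f$, and an initial state from which the agents do not reach consensus.

\begin{theorem}\label{thm:sharp}
Let $\G$ be connected and $K=I$.
\begin{enumerate}
\item[(a)] If $\G$ is vertex-transitive and $\alpha\sqrt{L_f\ell_f}\ge\beta\ul$, then~\eqref{eq:ct} fails, and~\eqref{eq:dt} fails for every $h$.
\item[(b)] Let $\G$ be vertex-transitive, and let $\ul$ be a multiple eigenvalue of $L$. Then~\eqref{eq:ct} fails if $\alpha\ell_f\ge\ul$, and~\eqref{eq:dt} fails if $\alpha\ell_f\ge(1-h\beta^2\ul)\ul$.
\item[(c)] If a non-zero eigenvalue $\lambda$ of $L$ satisfies $h\beta^2\lambda\ge1$ or $h\alpha L_f\ge2-h\lambda+\frac12h^2\beta^2\lambda^2$, then~\eqref{eq:dt} fails.
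\end{enumerate}
In each case, if the inequality is strict, then the example can be chosen with $f$ strongly convex and $\norm{\bx}$ growing exponentially.
\end{theorem}

\begin{proof}
Take $f_i(\bx)=\frac12\bx^\top H_i\bx$. The assumptions hold if $-\ell_fI\preceq H_i\preceq L_fI$ and $\sum_iH_i\succeq0$. Put $(a,b,p)=(\alpha L_f,\alpha\ell_f,\ul)$ for~\eqref{eq:ct}, and $h$ times this triple for~\eqref{eq:dt}. Let $q=\beta^2p^2$. A characteristic root $s$ corresponds to a solution $e^{st}$ or $(1+s)^k$, respectively.

For (a) and (b), let the columns of $O\in\R^{m\times d_0}$ be an orthonormal basis of the eigenspace of $\ul$. The projection $OO^\top$ commutes with the automorphisms of $\G$, so its diagonal is constant. The rows of $\sqrt{m/d_0}\,O$ are therefore unit vectors $\be_1,\ldots,\be_m\in\R^{d_0}$, and
\[
\sum_i\be_i=0,\qquad\frac1m\sum_i\be_i\be_i^\top=\frac{I}{d_0},\qquad\sum_jL_{ij}\be_j=\ul\,\be_i .
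\]
Embed them in dimension $d=d_0+1$, and let $\be_0$ be a unit vector orthogonal to all of them.

(a) Let $H_i=L_fI-\bu_i\bu_i^\top$ with $\bu_i=\sqrt{L_f}\,\be_0+\sqrt{\ell_f}\,\be_i$. Its eigenvalues are $L_f$ and $-\ell_f$. Moreover $\frac1m\sum_i\bu_i\bu_i^\top\preceq L_fI$, so $\sum_iH_i\succeq0$. The subspace $\bx_i=\phi_0\be_0+\phi\,\be_i$, $\bv_i=\phi_1\be_i$ is invariant, and on it
\[
\dot\phi_0=\sqrt{ab}\,\phi,\qquad\dot\phi=\sqrt{ab}\,\phi_0-(p+a-b)\phi+\beta p\,\phi_1,\qquad\dot\phi_1=-\beta p\,\phi ,
\]
with $\delta$ in place of $d/dt$ for~\eqref{eq:dt}. So the disagreement $\phi$ solves a second-order equation with characteristic polynomial $s^2+(p+a-b)s+q-ab$, and its two initial values are arbitrary. If $ab\ge q$, there is a real root $s\ge0$.

(b) Let $H_i=L_fI-(L_f+\ell_f)\be_i\be_i^\top$. Since $d_0\ge2$, we have $\sum_iH_i\succeq0$. On the invariant subspace $\bx_i=\phi\,\be_i$, $\bv_i=\phi_1\be_i$, the characteristic polynomial is $s^2+(p-b)s+q$. If $b\ge p$, it has a root with $\Re s\ge0$. If $b\ge p-q$, its roots satisfy $(1+s_1)(1+s_2)=1-p+b+q\ge1$.

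(c) Put $p=h\lambda$ and $q=\beta^2p^2$, and restrict to the eigenspace of $\lambda$. For $H_i=0$, the roots of $s^2+ps+q$ satisfy $(1+s_1)(1+s_2)\ge1$ when $q\ge p$. For $H_i=L_fI$, the polynomial $s^2+(p+a)s+q$ has a root $s\le-2$ when $a\ge2-p+q/2$.

If the inequality is strict, the full system has a strictly unstable eigenvalue. It persists when $H_i$ is replaced by $(1-\eta)H_i+\eta L_fI$ with small $\eta>0$, and then $f$ is strongly convex. The corresponding eigenvector has $\bx\ne0$, because $\bx\equiv0$ forces $\bv$ to be constant.
\end{proof}

Parts (a) and (b) both apply to every ring and every complete graph with $m\ge3$, and to every hypercube of dimension at least two. On these graphs, Theorems~\ref{thm:ct} and~\ref{thm:sharp} with $\ell_f=L_f$ show that~\eqref{eq:ct} converges for all $L_f$-smooth local costs with a PL sum \emph{if and only if}
\[
\alpha L_f<\min\{1,\beta\}\,\ul .
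\]
For the five-agent ring used in~\cite{cb}, the right side is $\min\{1,\beta\}(5-\sqrt5)/2$. Likewise, the three inequalities of Theorem~\ref{thm:dt}(i) are necessary for every $\ell_f$, and the bound on $\alpha$ in Theorem~\ref{thm:dt}(ii) is necessary for $\ell_f=L_f$. By part (c), no stepsize with $h\beta^2\ol\ge1$ is admissible. So Theorem~\ref{thm:dt}(ii) covers at least one twentieth of the possible range of $h$.

For $0<\ell_f<L_f$, the first inequality in~\eqref{eq:gain} implies the second when $\beta\le\max\{1,\frac12\sqrt{L_f/\ell_f}\}$, and then~\eqref{eq:gain} is exact. For larger $\beta$, it determines the threshold for $\alpha$ within a factor of two.

\begin{remark}
The rate~\eqref{eq:rate} is optimal on every graph up to the factor $400/(1-\alpha/\alpha_*)$. Take $K=I$ and $f_i(\bx)=\frac\mu2\norm{\bx}^2$. The average state decays at rate $\alpha\mu$. The polynomial $s^2+(\ul+\alpha\mu)s+\beta^2\ul^2$ has a root with real part at least $-2\beta^2\ul$. So no rate above $2\min\{\alpha\mu,\beta^2\ul\}$ can hold for all initial states.
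\end{remark}

\begin{remark}
Exactness refers to the whole class of costs, in which only the aggregate cost is well behaved and $\mu$ is arbitrary. Smaller classes may allow larger gains. For instance, if $F$ itself satisfies the RSI about a unique solution, then~\eqref{eq:ct} converges exponentially for all $\alpha,\beta>0$, by the usual cross-term argument. Let $\bz,\by$ denote the errors from equilibrium. The derivative of $\norm{\bz}^2+\by^\top(\beta^2P^2)^\dagger\by$ is at most $-\mu'\norm{\bz}^2$ for some $\mu'>0$, and that of $\bz^\top\by$ is at most $-\frac12\norm{\by}^2+C\norm{\bz}^2$. Adding a small multiple of the second function to the first gives a strict quadratic Lyapunov function on $\{\Pi\by=0\}$.
\end{remark}

\section{Conclusion}

For smooth non-convex local costs whose sum satisfies the PL inequality, the pre-conditioned PI consensus algorithm converges exponentially whenever $\alpha L_f<\min\{1,\beta\}\ul$, and quadratic examples show that this threshold is exact. We also obtained exact thresholds for the Euler discretization, and a larger range of gains under weak convexity. Three cases remain open: the exact threshold for weakly convex costs at large $\beta$, stepsizes with $1/20<h\beta^2\ol<1$ when $\beta>1/2$, and the exact threshold of an individual graph not covered by Theorem~\ref{thm:sharp}.

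\begin{thebibliography}{99}\small
\bibitem{wang} J.~Wang and N.~Elia. Control approach to distributed optimization. In \emph{48th Allerton Conference on Communication, Control, and Computing}, pp.~557--561, 2010.
\bibitem{kia} S.~S. Kia, J.~Cort\'es, and S.~Mart\'inez. Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication. \emph{Automatica}, 55:254--264, 2015.
\bibitem{cb} K.~Chakrabarti and M.~Baranwal. On linear convergence of PI consensus algorithm under the restricted secant inequality. arXiv:2310.00419.
\bibitem{yi20} X.~Yi, S.~Zhang, T.~Yang, T.~Chai, and K.~H. Johansson. Exponential convergence for distributed optimization under the restricted secant inequality condition. \emph{IFAC-PapersOnLine}, 53(2):2672--2677, 2020.
\bibitem{li} W.~Li, P.~J. Antsaklis, and H.~Lin. Primal-dual algorithm for distributed optimization: A dissipativity-based perspective. arXiv:2602.07196.
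\bibitem{yi22} X.~Yi, S.~Zhang, T.~Yang, T.~Chai, and K.~H. Johansson. Linear convergence of first- and zeroth-order primal-dual algorithms for distributed nonconvex optimization. arXiv:1912.12110.
\bibitem{xin} R.~Xin, U.~A. Khan, and S.~Kar. An improved convergence analysis for decentralized online stochastic non-convex optimization. \emph{IEEE Trans. Signal Processing}, 69, 2021.
\bibitem{suda} S.~A. Alghunaim and K.~Yuan. A unified and refined convergence analysis for non-convex decentralized learning. arXiv:2110.09993.
\bibitem{sarkar} S.~Sarkar, A.~Raghuvanshi, K.~Chakrabarti, and M.~Baranwal. Quantized stochastic primal-dual methods for distributed optimization under relaxed global geometry. arXiv:2606.11339.
\bibitem{tian} Q.~Tian, L.~Chai, and J.~Xu. Exact worst-case convergence rates of distributed gradient tracking methods. arXiv:2607.23601.
\bibitem{compl} Exact nonlinear stability of complementary networks for distributed estimation and optimization. arXiv:2612.12227.
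\bibitem{zf} G.~Zames and P.~L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. \emph{SIAM J. Control}, 6(1):89--108, 1968.
\bibitem{lrp} L.~Lessard, B.~Recht, and A.~Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM J. Optimization}, 26(1):57--95, 2016.
\bibitem{svl} A.~Sundararajan, B.~Van Scoy, and L.~Lessard. Analysis and design of first-order distributed optimization algorithms over time-varying graphs. \emph{IEEE Trans. Control of Network Systems}, 7(4), 2020.
\bibitem{toland} J.~F. Toland. Duality in nonconvex optimization. \emph{J. Mathematical Analysis and Applications}, 66:399--415, 1978.
\bibitem{zl} J.~Zhang and Z.-Q. Luo. A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization. \emph{SIAM J. Optimization}, 30(3), 2020.
\bibitem{karimi} H.~Karimi, J.~Nutini, and M.~Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--{\L}ojasiewicz condition. In \emph{ECML PKDD}, pp.~795--811, 2016.
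\bibitem{bc} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, Chapter~18. Springer, 2nd edition, 2017.
\bibitem{bin} M.~Bin, I.~Notarnicola, and T.~Parisini. Stability, linear convergence, and robustness of the Wang--Elia algorithm for distributed consensus optimization. arXiv:2204.10030.
\bibitem{diging} A.~Nedi\'c, A.~Olshevsky, and W.~Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. \emph{SIAM J. Optimization}, 27(4):2597--2633, 2017.
\end{thebibliography}

\end{document}
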